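\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title[Necessity of Convexity and Rigid Controls]{Necessity of Convexity in Optimal Control of Impulsive Fractional Diffusion Systems and Rigid Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much convexity is needed for existence of optimal controls of the linear Caputo diffusion equation of order $0<q<1$ with impulses, when the control region omits a set of positive measure. The control sets are closed and bounded, and the Lagrangian is locally bounded, lower semi-continuous in the control and uniformly continuous in the state. The Bolza problem is then solvable for all continuous non-negative costs at the impulse and final times if and only if the control sets are convex and the Lagrangian is convex in the control along admissible trajectories. The analogous statement for the heat equation is false. The proof constructs controls that are determined by their terminal state, yet are arbitrary on a given compact set of times before the final time. Every such set is allowed when $q$ is irrational. For rational $q$, a ball constraint and a control region with interior, exactly the nowhere dense sets are allowed. In the absence of impulses it follows that, for suitable point targets, the unique time optimal control can be prescribed on a set of nearly full measure.
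\end{abstract}

\maketitle

\section{Introduction}

Our subject is the impulsive fractional control system
\begin{equation}
\label{e1}
\begin{cases}
{}^{C}D_t^q x(t)=Ax(t)+u(t),\quad t\in(0,b]\setminus\{t_1,\ldots,t_m\},\\
x(0)=x_0\in X,\quad \triangle x(t_i)=I_i(x(t_i^-))+v_i,\quad i=1,\ldots,m,
\end{cases}
\end{equation}
with a Caputo derivative of order $0<q<1$. The state space is the real space $X=L^2(\Omega)$, where $\Omega\subset\mathbb{R}^d$ is bounded, open and connected, and $A$ is the Dirichlet Laplacian. The controls $u(t)$ and $v_i$ belong to the subspace $U=L^2(\omega)$ of functions vanishing outside a measurable set $\omega\subset\Omega$. We write $I=[0,b]$, $0=t_0<\cdots<t_{m+1}=b$ and $\triangle x(t_i)=x(t_i^+)-x(t_i^-)$. The maps $I_i:X\to X$ are continuous, and $m=0$ is allowed.

Guechi, Debbouche and Torres \cite{GDT} treat an abstract version of \eqref{e1} with non-linear and non-local terms. Their Theorem~3 asserts existence of optimal controls for a Bolza cost. It assumes convex control sets and a Lagrangian convex in the control, and rests on Balder's lower semi-continuity theorem \cite{Balder}. We ask how far these two assumptions can be relaxed.

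Convexity is necessary for lower semi-continuity, but not in general for existence. For linear systems in finite dimensions with a state-independent Lagrangian, Neustadt \cite{Neustadt} showed that it can be dropped altogether. His tool, Lyapunov's convexity theorem, applies equally to finite-dimensional Caputo systems. In infinite dimensions Lyapunov's theorem may fail \cite{Knowles}, which yields particular non-convex problems without solution. Other non-convex problems remain solvable. For the heat equation, controls with values in the unit sphere of $U$ reach the same states as controls with values in the unit ball. The reason is null controllability from measurable sets of times, which also gives the bang-bang property of time optimal controls \cite{MS,Wang}.

We show that no such exception survives for $0<q<1$, provided $\Omega\setminus\omega$ has positive measure. Consider closed bounded control sets, and Lagrangians satisfying the boundedness and continuity assumptions (H$_3$)--(H$_4$) below. Then \emph{every} failure of convexity on a set of times of positive measure, in the control sets or in the Lagrangian along an admissible trajectory, destroys existence for some continuous costs at the times $t_i$ (Theorem~\ref{t5}). The cause is a rigidity phenomenon. One can fix the control on a set of times of arbitrarily small measure so that, whatever it does elsewhere, no other admissible control has the same terminal state (Theorem~\ref{t2}). For $m=0$, any admissible behaviour on the remaining set is therefore part of a unique time optimal control (Theorem~\ref{t3}). Which sets of times can be left free depends on whether $q$ is rational (Theorem~\ref{t4}).

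The closest results known to us are the following. L\"u and Zuazua \cite{LZ} proved that fractional systems cannot be brought to rest. Chorfi, Et-tahri and Maniar \cite{CEM} recently disproved terminal null controllability by bounded controls when $\Omega\setminus\overline\omega\neq\emptyset$. This removes the usual proof of the bang-bang property, but does not decide that property or the solvability of non-convex problems. Janno and Kian \cite{JK} recover a separated source from measurements on a time interval after the source has stopped, for irrational order; see also \cite{CJKL}. Our Theorem~\ref{t1} concerns sources that need not be separated, uses a single instant, and covers rational orders. We borrow from \cite{JK} the idea of continuing the Laplace transform around the origin. Producing moment conditions from powers of a local operator is familiar from non-local inverse problems \cite{FGKU}. The category method for extremal controls is classical \cite{BP}, and the extreme point argument in Lemma~\ref{l3} and Theorem~\ref{t4} is that of Lindenstrauss \cite{Lind}.

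Our results have the following restrictions. The equation between impulses is linear, and the initial condition is local. We allow a different cost at each $t_i$, whereas \cite{GDT} uses a single one; for $m=0$ there is no difference. The targets come from Baire's theorem and cannot be chosen in advance.

Section~\ref{s2} collects the tools. Section~\ref{s3} contains the uniqueness theorem, and Section~\ref{s4} the construction of rigid controls and its consequences for time optimality. The Bolza problem is treated in Section~\ref{s5}.

\section{Preliminaries}
\label{s2}

Let $(e_n)$ be an orthonormal basis of $X$ with $Ae_n=-\lambda_ne_n$ and $0<\lambda_1\le\lambda_2\le\cdots\to\infty$. We write $\Pi_\lambda$ for the orthogonal projection onto $\ker(A+\lambda)$, $P$ for the one onto $U$, and $|\cdot|$ for Lebesgue measure. Functions given on a subset of $\mathbb{R}$ are extended by zero, and controls that agree a.e.\ are identified. In terms of Mittag-Leffler functions, put
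$$
S_q(t)=E_{q,1}(t^qA),\qquad T_q(t)=t^{q-1}E_{q,q}(t^qA).
$$
For $t>0$ these operators are self-adjoint and compact, with $\|S_q(t)\|\le1$ and $\|T_q(t)\|\le t^{q-1}/\Gamma(q)$; see \cite{Pod,SY}. Fix $\theta\in(\pi/2,\pi)$ with $q\theta<\pi/2$. Let $\gamma$ consist of the rays $\arg\sigma=\pm\theta$, oriented upwards. Then $\operatorname{Re}\sigma^q\ge0$ on $\gamma$, and Laplace inversion gives, for $t>0$,
\begin{equation}
\label{e2}
\begin{split}
S_q(t)&=\frac1{2\pi i}\int_\gamma e^{\sigma t}\sigma^{q-1}(\sigma^q-A)^{-1}d\sigma,\\
T_q(t)&=\frac1{2\pi i}\int_\gamma e^{\sigma t}(\sigma^q-A)^{-1}d\sigma.
\end{split}
\end{equation}

\begin{definition}[See \cite{GDT}]
Given a bounded measurable $u$ and $v=(v_1,\ldots,v_m)$, the mild solution $x=x^{u,v}$ of \eqref{e1} is defined by $x(0)=x_0$ and
$$
x(t)=S_q(t-t_i)x(t_i^+)+\int_{t_i}^tT_q(t-s)u(s)\,ds,\qquad t\in(t_i,t_{i+1}],
$$
where $x(t_0^+)=x_0$ and $x(t_i^+)=x(t_i)+I_i(x(t_i))+v_i$ for $i\ge1$.
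\end{definition}

For $\tau>0$ and square integrable $u$, bounded near $\tau$, we abbreviate
$$
L_\tau u=\int_0^\tau T_q(\tau-s)u(s)\,ds.
$$
Our main assumption is:
\begin{itemize}
\item[(H$_1$)] $0<q<1$ and $|\Omega\setminus\omega|>0$.
\end{itemize}

\begin{definition}
A compact set $F\subset\mathbb{R}$ is \emph{$q$-thin} if $q$ is irrational or $F$ is nowhere dense.
\end{definition}

A finite union of $q$-thin sets is $q$-thin. Every bounded measurable set contains nowhere dense compact sets of nearly the same measure: remove the rationals and use inner regularity.

\begin{lemma}
\label{l1}
Under (H$_1$), the following hold in $X$ and in its complexification.
\begin{itemize}
\item[(i)] If $\psi\in D(A)\cap U$, then $A\psi\in U$.
\item[(ii)] No eigenvector of $A$ belongs to $U$.
\item[(iii)] If $\psi\in U\cap\bigcap_jD(A^j)$ and $\|A^j\psi\|\le C^{j+1}(j!)^\beta$ for all $j$, with $\beta<1$, then $\psi=0$.
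\end{itemize}
\end{lemma}

\begin{proof}
We have $D(A)\subset H^2_{\rm loc}(\Omega)$, and the gradient of a Sobolev function vanishes a.e.\ on its zero set \cite[Lemma~7.7]{GT}. Using this twice gives (i). Eigenfunctions are real analytic, which gives (ii). In (iii), the series for $e^{tA}\psi$ converges for all $t$, and its terms lie in $U$ by (i). Hence $(z-A)^{-1}\psi\in U$ for $z>0$, and then on the whole resolvent set. The residues $\Pi_\lambda\psi$ lie in $U$, so they vanish by (ii).
\end{proof}

\begin{lemma}
\label{l2}
Let $0<q\le1$ and $\|u^n(t)\|\le M$. If $u^n\rightharpoonup u$ in $L^2(I,U)$ and $v^n\rightharpoonup v$ in $U^m$, then the functions $x^{u^n,v^n}$ are uniformly bounded and converge to $x^{u,v}$ in $X$ at every $t\in I$.
\end{lemma}

\begin{proof}
By dominated convergence, the finite spectral truncations of $T_q$ converge to $T_q$ in $L^1(I,L(X))$. Also $u^n\to u$ weakly$^*$ in $L^\infty(I,U)$. So the integral terms converge in norm. Now use induction on $i$, the compactness of $S_q(t)$ and the continuity of $I_i$.
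\end{proof}

\begin{lemma}
\label{l3}
Let $G\subset\mathbb{R}$ be a bounded measurable set. Let $w$ be a measurable multifunction on $G$ with non-empty closed values in $\{u\in U:\|u\|\le M\}$. Denote by $K_0$ the set of its measurable selections and by $K$ the closed convex hull of $K_0$ in $L^2(G,U)$. With the weak topology, $K$ is a non-empty compact metrizable space, and:
\begin{itemize}
\item[(i)] $1_Rk+1_{G\setminus R}k'\in K$ for all $k,k'\in K$ and measurable $R\subset G$;
\item[(ii)] every non-empty open set $V\subset K$ contains a set
$$
\{k\in K:\langle g,k_0-k\rangle<\alpha\},\qquad k_0\in K,\quad g\in L^2(G,U),\quad\alpha>0;
$$
\item[(iii)] $K_0$ contains a dense $G_\delta$ subset of $K$.
\end{itemize}
\end{lemma}

\begin{proof}
Measurable selections exist \cite{CV}, and $K$ is a closed bounded convex subset of a separable Hilbert space. Property (i) holds for $K_0$ and passes to convex combinations and limits.

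We claim that the extreme points of $K$ are dense. Given $k\in K$ and $g_1,\ldots,g_n\in L^2(G,U)$, let $k_0$ be an extreme point of
$$
K'=\{k'\in K:\langle g_j,k'-k\rangle=0,\ j=1,\ldots,n\}.
$$
Suppose that $k_0\pm h\in K$ with $h\ne0$. Split $\{h\neq0\}$ into sets $R_0,\ldots,R_n$ of positive measure. Choose $a_l\in[-1,1]$, not all zero, such that $h'=\sum_la_l1_{R_l}h$ is orthogonal to every $g_j$. By (i) and convexity, $k_0\pm h'\in K'$, a contradiction. So $k_0$ is extreme in $K$, and the claim follows.

We use Milman's theorem \cite[Theorem~3.25]{Rudin}: if the closed convex hull of a compact set is compact, then its extreme points belong to that set. If $k_0\in V$ is extreme in $K$, it therefore lies outside the closed convex hull of $K\setminus V$. Separation gives (ii).

Milman's theorem and the claim also show that $K_0$ is weakly dense in $K$. The norm is lower semi-continuous on $K$, so its points of continuity form a dense $G_\delta$ set. Such a point is a weak limit of elements of $K_0$ with convergent norms, hence a strong limit. It belongs to $K_0$ because the sets $w(t)$ are closed.
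\end{proof}

\section{Uniqueness of the control}
\label{s3}

We show that one state, observed only outside $\omega$, determines an impulse and a distributed control that acted on a $q$-thin set of earlier times.

\begin{theorem}
\label{t1}
Assume (H$_1$). Let $F\subset[0,\tau)$ be $q$-thin, $v\in U$ and $u\in L^2(F,U)$. If $S_q(\tau)v+L_\tau u\in U$, then $v=0$ and $u=0$.
\end{theorem}

\begin{proof}
We complexify $X$ and $U$. We may assume $0\in F$, and we put $\tau_0=\max F<\tau$. The transform $\hat u(\sigma)=\int_Fe^{-\sigma s}u(s)\,ds$ is entire with values in $U$. The function
$$
x(t)=S_q(t)v+\int_0^tT_q(t-s)u(s)\,ds,\qquad t>0,
$$
has Laplace transform
$$
\hat x(\sigma)=(\sigma^q-A)^{-1}\bigl(\sigma^{q-1}v+\hat u(\sigma)\bigr),
$$
which extends holomorphically to $|\arg\sigma|<\pi$. By \eqref{e2},
\begin{equation}
\label{e3}
x(t)=\frac1{2\pi i}\int_\gamma e^{\sigma t}\hat x(\sigma)\,d\sigma,\qquad t>\tau_0.
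\end{equation}
In particular, $x$ is analytic on $(\tau_0,\infty)$. On $\gamma$ we have, for some $c>0$,
\begin{equation}
\label{e4}
\|e^{\sigma\tau}\hat x(\sigma)\|+\|e^{\sigma\tau}A\hat x(\sigma)\|\le C(1+|\sigma|^{q-1})e^{-c|\sigma|}.
\end{equation}

\emph{Step 1: the whole trajectory lies in $U$.} Put
$$
a_j=\frac1{2\pi i}\int_\gamma e^{\sigma\tau}\sigma^{jq}\hat x(\sigma)\,d\sigma,\qquad j\ge0.
$$
Since $A\hat x-\sigma^q\hat x\in U$, we have $a_j\in D(A)$ and $Aa_j-a_{j+1}\in U$. By assumption $a_0=x(\tau)\in U$. Lemma~\ref{l1}(i) gives $a_j\in U$ for all $j$.

Fix $\ell\in U^\perp$ and let $h(t)=\langle x(t),\ell\rangle$. Then $\int_\gamma e^{\sigma\tau}\sigma^{jq}\hat h(\sigma)\,d\sigma=0$ for all $j$. Because $q<1$, estimate \eqref{e4} allows us to sum the exponential series, and
$$
\int_\gamma e^{\sigma\tau}e^{-s\sigma^q}\hat h(\sigma)\,d\sigma=0,\qquad s>0.
$$
Multiply by $e^{-\mu s}$, $\mu>0$, and integrate in $s$. As $\operatorname{Re}\sigma^q\ge0$ on $\gamma$, this gives
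\begin{equation}
\label{e5}
\frac1{2\pi i}\int_\gamma\frac{e^{\sigma\tau}\hat h(\sigma)}{\sigma^q+\mu}\,d\sigma=0.
\end{equation}
The function $\kappa_\mu(t)=t^{q-1}E_{q,q}(-\mu t^q)$ has Laplace transform $(\sigma^q+\mu)^{-1}$. Formulas \eqref{e2} hold for $\kappa_\mu*S_q$ and $\kappa_\mu*T_q$ with this extra factor. Hence the left side of \eqref{e5} equals $(\kappa_\mu*h)(\tau)$. The function $(\tau-s)^{q-1}h(s)$ is integrable on $(0,\tau)$, and expansion in powers of $\mu$ yields
$$
\int_0^\tau(\tau-s)^{jq}\,(\tau-s)^{q-1}h(s)\,ds=0,\qquad j\ge0.
$$
By the Weierstrass theorem, $h=0$ a.e.\ on $(0,\tau)$. By analyticity, $h=0$ on $(\tau_0,\infty)$ as well. Thus $\hat x(\sigma)\in U$ for $\sigma>0$.

Multiply by $\sigma$ and continue analytically in $\zeta=\log\sigma$. We obtain
\begin{equation}
\label{e6}
(z-A)^{-1}\bigl(zv+\sigma\hat u(\sigma)\bigr)\in U,\qquad \sigma=e^\zeta,\quad z=e^{q\zeta},
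\end{equation}
for every $\zeta\in\mathbb{C}$ such that $z$ is not an eigenvalue of $A$. Replacing $\zeta$ by $\zeta+2\pi i$ preserves $\sigma$ and multiplies $z$ by $e^{2\pi iq}$.

\emph{Step 2: irrational $q$.} For fixed $\sigma>0$, relation \eqref{e6} holds for a dense set of $z$ on a circle. It therefore holds on the whole resolvent set. Taking residues and using Lemma~\ref{l1}(ii), we find
$$
\Pi_\lambda\bigl(\sigma\hat u(\sigma)-\lambda v\bigr)=0
$$
for all $\sigma>0$ and all eigenvalues $-\lambda$. Letting $\sigma\to0$ gives $v=0$, and then $\hat u=0$.

\emph{Step 3: rational $q$, reduction to a local equation.} Let $q=p/r$ in lowest terms, so that $1\le p<r$. For fixed $\sigma$, the values of $z$ in \eqref{e6} are all the roots of $z^r=\sigma^p$. We have
$$
\sum_{z^r=\sigma^p}\frac{z^j}{z-a}=\frac{r\sigma^pa^{j-1}}{\sigma^p-a^r},\qquad j=1,2.
$$
Multiplying \eqref{e6} by $z$ and summing over the roots, we see that the meromorphic function
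$$
Y(\sigma)=A(\sigma^p-A^r)^{-1}v+\sigma(\sigma^p-A^r)^{-1}\hat u(\sigma)
$$
takes values in $U$. Its poles are at most simple. Each residue lies in $U$ and in a single eigenspace of $A$, so it vanishes. Hence $Y$ is entire.

Put $c_n=(-\lambda_n)^r$, $u_n=\langle u,e_n\rangle$ and $v_n=\langle v,e_n\rangle$. The components of $Y$ are the entire functions
$$
Y_n(\sigma)=\frac{\sigma\hat u_n(\sigma)-\lambda_nv_n}{\sigma^p-c_n}.
$$
Define
$$
k_n(t)=1_{\{t>0\}}\sum_{\mu^p=c_n}\frac{e^{\mu t}}{p\mu^{p-1}},\qquad y_n=k_n'*u_n-\lambda_nv_nk_n.
$$
The derivative $k_n'$ is a locally finite measure, so $y_n\in L^2_{\rm loc}(\mathbb{R})$. In the sense of distributions,
\begin{equation}
\label{e7}
y_n^{(p)}-c_ny_n=u_n'-\lambda_nv_n\delta_0.
\end{equation}
For $t>\tau_0$, $y_n$ is a combination of the functions $e^{\mu t}$ whose coefficients are the residues of $Y_n$. These vanish. So $y_n$ is supported in $[0,\tau_0]$ and $\hat y_n=Y_n$.

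Next we show that
\begin{equation}
\label{e8}
|Y_n(i\xi)|\le C(1+|\xi|)\bigl(\|u_n\|_{L^2}+|v_n|\bigr),\qquad\xi\in\mathbb{R},
\end{equation}
with $C$ independent of $n$. If $\lambda_n^r\ge2|\xi|^p$, the denominator of $Y_n$ has modulus at least $\lambda_n^r/2$, and \eqref{e8} is clear. Otherwise $\lambda_n\le2(1+|\xi|)$. By Jensen's formula, the logarithm of the modulus of a monic polynomial has non-negative mean on every unit circle. Since $\log|Y_n|$ is subharmonic,
$$
|Y_n(i\xi)|\le\max_{|\sigma-i\xi|=1}|\sigma\hat u_n(\sigma)-\lambda_nv_n|,
$$
and \eqref{e8} follows again. Summing squares gives $\|Y(i\xi)\|\le C(1+|\xi|)$.

\emph{Step 4: rational $q$, conclusion.} Let $J$ be a bounded open interval disjoint from $F$. For $\chi\in C_c^\infty(J)$ put
$$
\psi_\chi=\frac1{2\pi}\int_{\mathbb{R}}Y(i\xi)\hat\chi(-i\xi)\,d\xi\in U.
$$
Then $\langle\psi_\chi,e_n\rangle=\int\chi y_n\,dt$ and $\|\psi_\chi\|\le C\max_{j\le3}\|\chi^{(j)}\|_\infty$. The right side of \eqref{e7} vanishes on $J$. Therefore $\psi_\chi\in D(A^r)$ and
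$$
A^r\psi_\chi=(-1)^p\psi_{\chi^{(p)}}.
$$
Fix $s\in(1,1/q)$ and take $\chi$ in the Gevrey class of order $s$, that is, $\|\chi^{(j)}\|_\infty\le C^{j+1}(j!)^s$. Iteration gives $\|A^{rl}\psi_\chi\|\le C^{l+1}((pl+3)!)^s$. As $A^{-1}$ is bounded, Stirling's formula yields
$$
\|A^j\psi_\chi\|\le C^{j+1}(j!)^{sq},\qquad j\ge0.
$$
By Lemma~\ref{l1}(iii), $\psi_\chi=0$. Since $s>1$, this Gevrey class contains compactly supported mollifiers and their translates. Hence $y_n=0$ on $J$, and $y_n$ is supported in $F$.

The distribution $g_n=y_n^{(p-1)}-u_n$ is also supported in $F$, and by \eqref{e7},
$$
g_n'=c_ny_n-\lambda_nv_n\delta_0.
$$
So $g_n$ is a function, continuous away from $0$. It vanishes on the dense set $\mathbb{R}\setminus F$, and thus $g_n=0$. Then $c_ny_n=\lambda_nv_n\delta_0$ with $y_n\in L^2$, which forces $y_n=0$ and $v_n=0$. Finally $u_n=y_n^{(p-1)}-g_n=0$.
\end{proof}

\section{Rigid controls}
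\label{s4}

Theorem~\ref{t1} says nothing about controls that stay active up to the final time. We now use the control constraint to deal with them.

\begin{theorem}
\label{t2}
Assume (H$_1$). Let $F\subset[0,\tau)$ be $q$-thin, let $G=[0,\tau]\setminus F$, and let $w$, $K_0$ and $K$ be as in Lemma~\ref{l3}. There is a dense $G_\delta$ subset of $K$, contained in $K_0$, whose elements $k$ have the following property. If $k'\in K$, $a\in L^2(F,U)$ and $v\in U$ satisfy
\begin{equation}
\label{e9}
S_q(\tau)v+L_\tau a+L_\tau(k'-k)=0,
\end{equation}
then $k'=k$, $a=0$ and $v=0$.
\end{theorem}

\begin{proof}
Let $d_K$ be a metric for the weak topology of $K$. Let $B_n$ be the set of $k\in K$ for which \eqref{e9} has a solution with
$$
d_K(k,k')\ge1/n,\qquad\|a\|_{L^2}\le n,\qquad\|v\|\le n.
$$
The map $L_\tau$ is continuous on $K$ by Lemma~\ref{l2}, and it is bounded on $L^2(F,U)$. By weak compactness, $B_n$ is closed. We prove that it has empty interior.

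Let $V\subset K$ be a non-empty open set of diameter less than $1/n$. Take $k_0$, $g$ and $\alpha$ from Lemma~\ref{l3}(ii). Choose a nowhere dense compact set $F'\subset G\setminus\{\tau\}$ so large that $R=G\setminus F'$ satisfies
\begin{equation}
\label{e10}
2M\int_R\|g(s)\|\,ds<\alpha/3.
\end{equation}
The set $F\cup F'\subset[0,\tau)$ is $q$-thin. By Theorem~\ref{t1}, the bounded operator $(v,u)\mapsto S_q(\tau)v+L_\tau u$ is injective on $U\times L^2(F\cup F',U)$. Its adjoint therefore has dense range. Fix $\varepsilon>0$ with $(2n+2M\sqrt\tau)\varepsilon<\alpha/3$. There is $\varphi\in X$ such that $g_\varphi(s)=PT_q(\tau-s)\varphi$ satisfies
\begin{equation}
\label{e11}
\|PS_q(\tau)\varphi\|<\varepsilon,\qquad\|g_\varphi\|_{L^2(F,U)}<\varepsilon,\qquad\|g_\varphi-g\|_{L^2(F',U)}<\varepsilon.
\end{equation}
We have no useful estimate for $g_\varphi$ on $R$, but it is integrable there. So we can choose $k_1\in K$ maximizing the continuous functional $k\mapsto\int_R\langle g_\varphi,k\rangle\,ds$. Put
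$$
k=1_{F'}k_0+1_Rk_1.
$$
Then $k\in K$ by Lemma~\ref{l3}(i). By \eqref{e10}, $\langle g,k_0-k\rangle<\alpha$, and so $k\in V$.

Suppose that \eqref{e9} holds for this $k$, with $\|a\|_{L^2}\le n$ and $\|v\|\le n$. Pairing it with $\varphi$ and using \eqref{e11}, we get
$$
\int_{F'}\langle g_\varphi,k_0-k'\rangle\,ds+\int_R\langle g_\varphi,k_1-k'\rangle\,ds\le2n\varepsilon.
$$
The second integral is non-negative by the choice of $k_1$. Hence
$$
\int_{F'}\langle g,k_0-k'\rangle\,ds\le(2n+2M\sqrt\tau)\varepsilon<\alpha/3.
$$
Together with \eqref{e10}, this gives $\langle g,k_0-k'\rangle<\alpha$. So $k'\in V$ and $d_K(k,k')<1/n$. We have shown that $k\in V\setminus B_n$.

By Baire's theorem and Lemma~\ref{l3}(iii), $K_0\setminus\bigcup_nB_n$ contains a dense $G_\delta$ subset of $K$. For $k$ in this subset, \eqref{e9} implies $k'=k$. Theorem~\ref{t1} then gives $a=0$ and $v=0$.
\end{proof}

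In the rest of this section, $m=0$ and $x_0=0$. A control is \emph{admissible} if it is measurable with values in a given closed bounded set $W\subset U$.

\begin{theorem}
\label{t3}
Assume (H$_1$), $0\in W$ and $W\neq\{0\}$. Let $F\subset(0,b)$ be $q$-thin. There is a measurable $k:I\setminus F\to W$ with the following property. For every measurable $a:F\to W$, put $u=a+k$ and $y=L_bu$. Then $b$ is the minimal time in which $0$ can be steered to $y$ by an admissible control, and $u$ is the only admissible control that does so.
\end{theorem}

\begin{proof}
Choose a nowhere dense compact set $F_0\subset[0,b)\setminus F$ that meets every interval $(0,\varepsilon)$ in positive measure, and fix $w_0\in W\setminus\{0\}$. Let $k=w_0$ on $F_0$. On $I\setminus(F\cup F_0)$, let $k$ be given by Theorem~\ref{t2} for the set $F\cup F_0$ and $w(t)=W$.

Suppose that an admissible $u'$ reaches $y$ at a time $b'\le b$. The control equal to $0$ on $[0,b-b')$ and to $u'(t-b+b')$ afterwards is admissible and reaches $y$ at time $b$. By Theorem~\ref{t2} it equals $u$. Since $u=w_0$ on $F_0$, we must have $b'=b$, and then $u'=u$.
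\end{proof}

For every $q\in(0,1)$, the measure of $F$ can be as close to $b$ as we wish. If $q$ is irrational and $W$ is a ball centred at $0$, the unique time optimal control may vanish on all of $[\varepsilon,b-\varepsilon]$. We next show that the restrictions on $F$, $q$ and $\omega$ in Theorem~\ref{t2} are needed.

\begin{definition}
An admissible control $u$ is \emph{rigid} if no other admissible control has the terminal state $L_bu$. A compact set $F\subset[0,b)$ is \emph{free} if there is a control on $I\setminus F$ with values in $W$ all of whose admissible extensions to $I$ are rigid.
\end{definition}

\begin{theorem}
\label{t4}
Let $W$ be the closed unit ball of $U$ and let $F\subset[0,b)$ be compact.
\begin{itemize}
\item[(i)] If (H$_1$) holds and $q$ is irrational, then $F$ is free.
\item[(ii)] If (H$_1$) holds, $q$ is rational and $\omega$ has an interior point, then $F$ is free if and only if it is nowhere dense.
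\item[(iii)] Suppose that $\omega=\Omega$ and $0<q\le1$, or that $q=1$, $\partial\Omega$ is smooth and $\omega$ is open and non-empty. Then $F$ is not free if $|F|>0$. Moreover, every state reached at time $b$ by an admissible control is reached by one with $\|u(t)\|=1$ a.e.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem~\ref{t2} gives (i) and the sufficiency in (ii). For the negative statements, observe that $F$ is not free if it carries a bounded control $h\neq0$ with $L_bh=0$. Indeed, extend any control on $I\setminus F$ by zero and add a small multiple of $h$.

Let $q=p/r$ and let $F$ contain an open interval $J$. Take a non-zero smooth $\psi$ with compact support in the interior of $\omega$. For non-zero $\eta\in C_c^\infty(J)$ put
$$
h(t)=\eta^{(p)}(t)\psi-\eta(t)A^r\psi.
$$
This control takes values in $U$. It is non-zero, because $\hat h(\sigma)=\hat\eta(\sigma)(\sigma^p-A^r)\psi$. By \eqref{e2},
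$$
L_bh=\sum_{j=0}^{r-1}\left(\frac1{2\pi i}\int_\gamma e^{\sigma b}\sigma^{jq}\hat\eta(\sigma)\,d\sigma\right)A^{r-1-j}\psi.
$$
So $L_bh=0$ under finitely many linear conditions on $\eta$. These have a non-zero solution, which proves (ii).

For (iii), we show that every set $R\subset I$ of positive measure carries a bounded $h\ne0$ with $L_bh=0$. If $\omega=\Omega$, take $h=\eta(t)e_1$, with $\eta\in L^\infty(R)$ subject to one linear condition. For $q=1$ we use Wang's theorem \cite{Wang}: under the stated assumptions, every initial state of the heat equation can be steered to zero by a control that is bounded in time with values in $U$ and vanishes outside a given set of times of positive measure. Split $R$ into an earlier and a later part of positive measure. Use any non-zero bounded control on the first, and steer the resulting state to zero on the second.

Finally, the admissible controls with a given terminal state form a convex weakly compact set. Let $u$ be an extreme point of it. If $\|u(t)\|\le1-\delta$ on a set $R$ of positive measure, then $u\pm\varepsilon h$ belong to this set for small $\varepsilon$, a contradiction. Hence $\|u(t)\|=1$ a.e.
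\end{proof}

\section{Optimality}
\label{s5}

We return to \eqref{e1} with arbitrary $m\geq0$ and $x_0$, under the following assumptions. No convexity is included in them.
\begin{itemize}
\item[(H$_2$)] $w$ is a measurable multifunction on $I$ with non-empty closed values in $\{u\in U:\|u\|\le M\}$, and $V_1,\ldots,V_m$ are non-empty weakly compact subsets of $U$.
\item[(H$_3$)] $\mathcal{L}:I\times X\times U\to\mathbb{R}$ is Borel measurable and bounded on bounded sets, and each $\mathcal{L}(t,x,\cdot)$ is lower semi-continuous in norm.
\item[(H$_4$)] $\mathcal{L}(t,\cdot,u)$ is uniformly continuous on bounded subsets of $X$, uniformly for $t\in I$ and $\|u\|\le M$.
\end{itemize}
Let $U_{ad}$ be the set of pairs $(u,v)$ such that $u$ is a measurable selection of $w$ and $v_i\in V_i$. Given $\Phi_1,\ldots,\Phi_{m+1}:X\to[0,\infty)$, the Bolza problem $(BP)$ is to minimize over $U_{ad}$ the functional
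$$
\mathcal{J}(u,v)=\sum_{i=1}^{m+1}\Phi_i(x^{u,v}(t_i))+\mathcal{J}_0(u,v),
$$
where
$$
\mathcal{J}_0(u,v)=\int_0^b\mathcal{L}(t,x^{u,v}(t),u(t))\,dt.
$$
By Lemma~\ref{l2} and weak compactness, all trajectories with $\|u(t)\|\le M$ and $v_i\in V_i$ stay in one bounded set. In particular, $\mathcal{J}_0$ is bounded.

\begin{theorem}
\label{t5}
Under (H$_1$)--(H$_4$), the following statements are equivalent.
\begin{itemize}
\item[(a)] Problem $(BP)$ has a solution for all continuous non-negative functions $\Phi_1,\ldots,\Phi_{m+1}$.
\item[(b)] The set $w(t)$ is convex for a.e.\ $t$. Moreover, for each $(u,v)\in U_{ad}$, the function $\mathcal{L}(t,x^{u,v}(t),\cdot)$ is convex on $w(t)$ for a.e.\ $t$.
\end{itemize}
\end{theorem}

\begin{proof}
The implication (b)$\Rightarrow$(a) is the direct method, as in \cite{GDT}. We include it because that paper assumes $T_q$ bounded near $0$, which is not the case here. A minimizing sequence has a subsequence $(u^n,v^n)$ converging weakly to some $(u,v)$, which lies in $U_{ad}$ by Mazur's lemma. By Lemma~\ref{l2}, the trajectories $x^n$ converge boundedly and pointwise to $x=x^{u,v}$. By (H$_4$),
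$$
\int_0^b\bigl[\mathcal{L}(t,x^n(t),u^n(t))-\mathcal{L}(t,x(t),u^n(t))\bigr]dt\to0.
$$
On the selections of $w$, the functional $u'\mapsto\int_0^b\mathcal{L}(t,x(t),u'(t))\,dt$ is convex and, by Fatou's lemma, strongly lower semi-continuous. It is therefore weakly lower semi-continuous, and $(u,v)$ is optimal.

Now suppose that (b) fails.

\emph{Step 1: a defect of convexity.} For some $(\bar u,\bar v)\in U_{ad}$, with trajectory $\bar x$, consider the function equal to $\mathcal{L}(t,\bar x(t),\cdot)$ on $w(t)$ and to $+\infty$ elsewhere. We can choose the pair so that this function is non-convex for a non-null set of $t$. Being lower semi-continuous, it is then not midpoint convex.

The triples $(t,a,a')$, with $a,a'\in w(t)$, that violate midpoint convexity form a Lebesgue$\,\otimes\,$Borel measurable set. The projection of such a set on $I$ is measurable, and over it the set has a measurable selection \cite[Theorems~III.22 and III.23]{CV}. We obtain a set $N\subset I$ with $|N|>0$ and measurable selections $a,a'$ of $w$ on $N$. Put $c=(a+a')/2$. After shrinking $N$, one of the following holds for all $t\in N$:
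\begin{itemize}
\item[(A)] $c(t)\notin w(t)$;
\item[(B)] $c(t)\in w(t)$ and, for a fixed $\delta>0$,
$$
\mathcal{L}(t,\bar x(t),c(t))\ge\tfrac12\mathcal{L}(t,\bar x(t),a(t))+\tfrac12\mathcal{L}(t,\bar x(t),a'(t))+3\delta.
$$
\end{itemize}
In case (A), put $\delta=1$.

Changing $\bar u$ on a set of measure at most $\eta$, within the ball of radius $M$, changes each integral term of the mild solution by at most $2M\eta^q/\Gamma(q+1)$. By continuity of the $I_i$ and (H$_4$), we can fix $\eta>0$ such that every control $u$ obtained in this way satisfies
\begin{equation}
\label{e12}
|\mathcal{L}(t,x^{u,\bar v}(t),z)-\mathcal{L}(t,\bar x(t),z)|\le\delta,\qquad t\in I,\quad\|z\|\le M.
\end{equation}

\emph{Step 2: a rigid control containing the defect.} Choose a nowhere dense compact set $F\subset I\setminus\{t_0,\ldots,t_{m+1}\}$ with $|I\setminus F|<\eta/2$ and $|F\cap N|>0$. Choose $N_0\subset F\cap N$ with $0<|N_0|<\eta/2$. After a translation in time, Theorem~\ref{t2} applies on each interval $[t_{i-1},t_i]$ and gives a selection $k_i$ of $w$ on $[t_{i-1},t_i]\setminus F$. Define
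$$
u^*=\begin{cases}
c&\text{on }N_0,\\
\bar u&\text{on }F\setminus N_0,\\
k_i&\text{on }(t_{i-1},t_i)\setminus F,\quad i=1,\ldots,m+1.
\end{cases}
$$
Put $x^*=x^{u^*,\bar v}$, $y_i=x^*(t_i)$ and
$$
\Delta(u,v)=\max_{1\le i\le m+1}\|x^{u,v}(t_i)-y_i\|.
$$
If $(u,v)\in U_{ad}$ and $\Delta(u,v)=0$, then $x^{u,v}$ and $x^*$ agree at both ends of each interval. The terms containing $x(t_{i-1})$ cancel when we subtract the two mild formulas, and what remains is a relation of the form \eqref{e9}. Hence
\begin{equation}
\label{e13}
(u,v)\in U_{ad},\quad\Delta(u,v)=0\quad\Longrightarrow\quad(u,v)=(u^*,\bar v).
\end{equation}

\emph{Step 3: oscillating controls.} On $N_0$, let $u^n(t)=a(t)$ if $\sin nt>0$ and $u^n(t)=a'(t)$ otherwise. Elsewhere let $u^n=u^*$. Then $(u^n,\bar v)\in U_{ad}$ and $u^n\rightharpoonup u^*$. By Lemma~\ref{l2}, $\Delta(u^n,\bar v)\to0$. By Lemma~\ref{l2} and (H$_4$),
\begin{multline*}
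\lim_{n\to\infty}\mathcal{J}_0(u^n,\bar v)=\int_{I\setminus N_0}\mathcal{L}(t,x^*,u^*)\,dt\\
+\frac12\int_{N_0}\bigl[\mathcal{L}(t,x^*,a)+\mathcal{L}(t,x^*,a')\bigr]dt.
\end{multline*}
In case (B), estimate \eqref{e12} shows that this limit is at most $\mathcal{J}_0(u^*,\bar v)-\delta|N_0|$.

\emph{Step 4: the costs.} For $\rho>0$ put
$$
j(\rho)=\inf\{\mathcal{J}_0(u,v):(u,v)\in U_{ad},\ \Delta(u,v)\le\rho\}.
$$
This function is bounded and non-increasing. Let $j_*=\lim_{\rho\to0^+}j(\rho)$. By Step~3, $j_*\le\lim_n\mathcal{J}_0(u^n,\bar v)$. Define $\phi(0)=0$ and
$$
\phi(\rho)=\rho+\int_1^2\bigl(j_*-j(s\rho)\bigr)ds,\qquad\rho>0.
$$
Then $\phi$ is continuous and non-negative on $[0,\infty)$, and $\phi(\rho)\ge\rho+j_*-j(\rho)$ for $\rho>0$. Take
$$
\Phi_i(x)=\phi(\|x-y_i\|),\qquad i=1,\ldots,m+1.
$$
There is an admissible sequence along which $\Delta\to0$ and $\mathcal{J}_0\to j_*$. Hence $\inf\mathcal{J}\le j_*$.

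Let $(u,v)\in U_{ad}$ and $\rho=\Delta(u,v)$. If $\rho>0$, then
$$
\mathcal{J}(u,v)\ge\phi(\rho)+j(\rho)\ge j_*+\rho>j_*.
$$
If $\rho=0$, then $(u,v)=(u^*,\bar v)$ by \eqref{e13}. This is impossible in case (A), since $u^*$ is not a selection of $w$. In case (B), Step~3 gives $\mathcal{J}(u,v)\ge j_*+\delta|N_0|>j_*$. Thus the infimum is not attained, and (a) fails.
\end{proof}

\begin{remark}
If $\mathcal{L}=0$ and $w(t)$ is non-convex on a set of positive measure, then case (A) occurs. By \eqref{e13} and Step~3, the quadratic costs $\Phi_i(x)=\|x-y_i\|^2$ already give a problem with infimum zero and no solution.
\end{remark}

\begin{remark}
Neither part of (H$_1$) can be omitted from Theorem~\ref{t5}. Take $m=0$, $x_0=0$, $\mathcal{L}=0$, and let $w(t)$ be the unit sphere of $U$, so that (b) fails. In both situations of Theorem~\ref{t4}(iii), the states reachable at time $b$ are the same as for the unit ball. They form a compact set by Lemma~\ref{l2}, so (a) holds. Thus this problem is always solvable for the heat equation, and also for the fractional equation controlled on all of $\Omega$. For $0<q<1$ it loses solvability, for some quadratic cost, as soon as a set of positive measure is removed from $\Omega$ to form a control region of positive measure.
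\end{remark}

\end{document}
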